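# A short proof of the large deviation principle for the number of blocks in a conditional Ewens-Pitman sampling model

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample from the Ewens-Pitman model splits into blocks of equal observations. Favaro and Feng showed that, given a fixed initial sample, the number of blocks in a further sample of size $m$ satisfies a large deviation principle. The speed is $m$ for $\alpha\in(0,1)$, $\theta>-\alpha$, and $\log m$ for $\alpha=0$, $\theta>0$. We give a short, self-contained proof of this theorem. For $\alpha\in(0,1)$, the moment generating function of the number of new blocks, at a positive argument, is the mean of an increasing function of a negative binomial variable. Replacing this variable by another with a comparable tail gives a mean that can be computed exactly. This one comparison covers every $\theta>-\alpha$ and every fixed initial sample, with no reduction to $\theta=0$ or to the unconditional model. It also determines the moment generating function, at each fixed positive argument, up to factors bounded in $m$. A proof of the conditional fluctuation limits is included.

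**Keywords:** Ewens-Pitman sampling model; exchangeable random partition; fluctuation limit; large deviations; negative binomial distribution.

**AMS MSC 2010:** Primary 60F10, Secondary 60C05.

## 1 Introduction

The Ewens-Pitman sampling model can be built one observation at a time. Fix $\alpha\in[0,1)$, $\theta>-\alpha$ and a nonatomic probability measure $\nu$ on a Polish space, and draw $X_1$ from $\nu$. If $X_1,\dots,X_i$ take the distinct values $X_1^*,\dots,X_k^*$ with frequencies $n_1,\dots,n_k$, draw the next observation from

$$
\mathbb P[X_{i+1}\in\cdot\mid X_1,\dots,X_i]=\frac{\theta+k\alpha}{\theta+i}\,\nu(\cdot)+\sum_{l=1}^k\frac{n_l-\alpha}{\theta+i}\,\delta_{X_l^*}(\cdot). \tag{1.1}
$$

This rule is due to Pitman [13], and $\alpha=0$ gives the model of Ewens [4]. Grouping equal observations divides $(X_1,\dots,X_n)$ into $K_n$ blocks, whose sizes form a vector $\mathbf N_n$.

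The growth of $K_n$ depends on whether $\alpha$ vanishes. For $\alpha=0$, Korwar and Hollander [9] proved that $K_n/\log n\to\theta$ almost surely. For $\alpha\in(0,1)$, the ratio $K_n/n^\alpha$ converges almost surely to a random variable $S_{\alpha,\theta}$ with density

$$
\frac{\Gamma(\theta+1)}{\alpha\,\Gamma(\theta/\alpha+1)}\,s^{\theta/\alpha-1-1/\alpha}f_\alpha(s^{-1/\alpha}),\qquad s>0, \tag{1.2}
$$

where $f_\alpha$ is the stable density with Laplace transform $e^{-t^\alpha}$; see Pitman [14].

Large deviations were obtained by Feng and Hoppe [8]. For $\alpha\in(0,1)$, the sequence $K_n/n$ has speed $n$ and rate function

$$
I^\alpha(u)=\sup_{\lambda\in\mathbb R}\{\lambda u-\Lambda_\alpha(\lambda)\},\qquad
\Lambda_\alpha(\lambda)=\begin{cases}-\log\big(1-(1-e^{-\lambda})^{1/\alpha}\big)&\lambda>0\\ 0&\lambda\le0.\end{cases} \tag{1.3}
$$

For $\alpha=0$, the sequence $K_n/\log n$ has speed $\log n$ and rate function

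$$
I_\theta(u)=\begin{cases}u\log(u/\theta)-u+\theta&u>0\\ \theta&u=0\\ +\infty&u<0.\end{cases} \tag{1.4}
$$

In species sampling problems an initial sample has already been observed, and one asks about the next $m$ observations; see Lijoi et al. [11] and Favaro et al. [7]. Let $T_m^{(n)}$ be the number of blocks in $(X_{n+1},\dots,X_{n+m})$. The main theorem of Favaro and Feng [5, Theorem 3.4] says that, for fixed $n$ and conditionally on $(K_n,\mathbf N_n)$, this count has the same large deviations as $K_m$ when $m\to\infty$. Their proof computes moments through noncentral Stirling numbers and generalized factorial coefficients. It then brings the moment generating function back to a series estimated in [8], by repeated differentiation and integration, first for $\theta=0$ and then in general.

Several other treatments have appeared since. Bercu and Favaro [2] reproved the unconditional theorem for $\alpha\in(0,1)$, using an integral representation of the Mittag-Leffler function when $\theta=0$ and a change of measure when $\theta\ne0$. Peng and Zhou [12] obtained precise unconditional asymptotics by steepest descent.

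The shortest earlier argument known to us, and the closest to ours, is in the work of Favaro, Feng and Gao [6] on moderate deviations. For $\theta=0$ and no initial sample, the proof of their Theorem 2.1 starts from the series in [8], a power series in $x=1-e^{-\lambda}$. By rounding multiples of $\alpha$ to integers, they bound it on both sides by multiples of a binomial series in $x^{1/\alpha}$. These bounds also yield (1.3) in that case. Two reductions then follow: absolute continuity gives general $\theta$, and a beta-binomial thinning identity gives the conditional law.

In this paper we prove the theorem of [5] directly, for all $\alpha\in[0,1)$ and $\theta>-\alpha$ and any fixed initial sample. The idea of comparing with a binomial series in $x^{1/\alpha}$ is already in [6]. Our contribution is to read the two series as means of the same increasing function, under two laws with comparable tails. In this form the comparison holds for the conditional model with arbitrary $\theta>-\alpha$, so the rounding and both reductions disappear. The only outside ingredients are the binomial series, Gauss's limit formula for the gamma function and the Gärtner-Ellis theorem, which [2], [5], [6] and [8] also use.

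Section 2 contains the notation and a one-step moment computation. Section 3 proves the fluctuation limits and the large deviation principles. Section 4 records what the proof shows about the influence of the initial sample.

## 2 Preliminaries

Fix $n\ge1$ and a possible value $(j,\mathbf n)$ of $(K_n,\mathbf N_n)$, so that $1\le j\le n$. From now on $\mathbb P$ and $\mathbb E$ are conditional on $\{K_n=j,\mathbf N_n=\mathbf n\}$. Let $K_m^{(n)}=K_{n+m}-j$ be the number of new blocks in the additional sample. At most $j$ old blocks can reappear in that sample, so

$$
K_m^{(n)}\le T_m^{(n)}\le K_m^{(n)}+j. \tag{2.1}
$$

Put $\mathcal F_m=\sigma(X_1,\dots,X_{n+m})$ and $b=\theta+n>0$. By (1.1), the process $K_m^{(n)}$ starts at $0$, has increments in $\{0,1\}$, and satisfies

$$
\mathbb P\big[K_{m+1}^{(n)}=K_m^{(n)}+1\mid\mathcal F_m\big]=\frac{\theta+\alpha j+\alpha K_m^{(n)}}{b+m}. \tag{2.2}
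$$

If $\alpha=0$, the increments are therefore independent Bernoulli variables with means $\theta/b,\ \theta/(b+1),\dots$. If $\alpha\in(0,1)$, we set

$$
a=j+\frac\theta\alpha,\qquad Z_m=a+K_m^{(n)},
$$

and the right side of (2.2) becomes $\alpha Z_m/(b+m)$. Note that $a>0$ and $b-\alpha a=n-j\alpha>0$.

Write $(c)_r=c(c+1)\cdots(c+r-1)$, with $(c)_0=1$. For $c>0$, the binomial series and Gauss's formula read

$$
(1-x)^{-c}=\sum_{v\ge0}\frac{(c)_v}{v!}x^v\quad(0\le x<1),\qquad\qquad \frac{(c)_v}{v!}\sim\frac{v^{c-1}}{\Gamma(c)}\quad(v\to\infty). \tag{2.3}
$$

The notation $f\asymp g$ means that $f/g$ lies between two positive constants for all large values of the argument.

The following moment formula is well known for triangular urns; see, for example, Kuba and Panholzer [10]. An equivalent formula for the present model is in [7].

**Proposition 2.1.** *Let $\alpha\in(0,1)$ and $\theta>-\alpha$. For each integer $r\ge0$, the process $(Z_m)_r\,(b)_m/(b+\alpha r)_m$, $m\geq 0$, is a martingale. In particular,*

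$$
\mathbb E[(Z_m)_r]=(a)_r\,\frac{(b+\alpha r)_m}{(b)_m}. \tag{2.4}
$$

*Proof.* Since $z[(z+1)_r-(z)_r]=r(z)_r$, equation (2.2) gives

$$
\mathbb E[(Z_{m+1})_r\mid\mathcal F_m]=(Z_m)_r+\frac{\alpha Z_m}{b+m}\big[(Z_m+1)_r-(Z_m)_r\big]=\frac{b+\alpha r+m}{b+m}\,(Z_m)_r .
$$

This is the martingale property, and (2.4) follows from $Z_0=a$. □

We use the Gärtner-Ellis theorem [3, Theorem 2.3.6] in the following form. Let $Y_m$ be real random variables and let $s_m\to\infty$. Suppose that $s_m^{-1}\log\mathbb E[e^{\lambda Y_m}]\to\Lambda(\lambda)$ for every $\lambda\in\mathbb R$, where $\Lambda$ is finite and differentiable on $\mathbb R$. Then $Y_m/s_m$ satisfies a large deviation principle with speed $s_m$ and good rate function $u\mapsto\sup_\lambda\{\lambda u-\Lambda(\lambda)\}$.

## 3 Limit theorems for the conditional number of blocks

We first treat the fluctuation limits [5, Theorem 3.1], which for $K_m^{(n)}$ and $\alpha\in(0,1)$ go back to [7]. The argument by martingales and moments is standard; compare [1] and [14, Chapter 3]. It is included for completeness and is not used for the large deviations.

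**Theorem 3.1.** *Fix $n\ge1$ and condition on $K_n=j$, $\mathbf N_n=\mathbf n$.*

*i) For $\alpha\in(0,1)$ and $\theta>-\alpha$, the ratio $T_m^{(n)}/m^\alpha$ converges almost surely. Its limit is distributed as the product of $S_{\alpha,\theta+n}$ and an independent $\mathrm{Beta}(j+\theta/\alpha,\,n/\alpha-j)$ variable.*

*ii) For $\alpha=0$ and $\theta>0$, one has $T_m^{(n)}/\log m\to\theta$ almost surely.*

*Proof.* By (2.1) we may replace $T_m^{(n)}$ with $K_m^{(n)}$.

i) The martingale of Proposition 2.1 with $r=1$ is positive, so by (2.3) the ratio $Z_m/m^\alpha$ has a finite almost sure limit $S$. Thus $(Z_m)_r/m^{\alpha r}\to S^r$ almost surely. This sequence is bounded in $L^2$, by (2.3), (2.4) and the inequality $((Z_m)_r)^2\le(Z_m)_{2r}$. Hence

$$
\mathbb E[S^r]=(a)_r\,\frac{\Gamma(b)}{\Gamma(b+\alpha r)}=\frac{(a)_r}{(b/\alpha)_r}\cdot\frac{(b/\alpha)_r\,\Gamma(b)}{\Gamma(b+\alpha r)} .
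$$

The first factor on the right is the $r$-th moment of $\mathrm{Beta}(a,b/\alpha-a)$. The second is the $r$-th moment of $S_{\alpha,b}$, by (1.2) and the classical formula $\int_0^\infty s^{-\alpha p}f_\alpha(s)\,ds=\Gamma(p+1)/\Gamma(\alpha p+1)$ for $p>-1$ [14, Chapter 0]. Finally, $\mathbb E[S^r]=O((a)_r)$ gives $\mathbb E[e^{S/2}]<\infty$, so the moments determine the law.

ii) Here $\mathbb E[K_m^{(n)}]\sim\theta\log m$, and the independent increments have variances $O(1/i)$. Since $\sum_{i\ge2}1/(i\log^2 i)<\infty$, Kolmogorov's strong law applies. □

We turn to large deviations. For $\alpha\in(0,1)$ and $x\in(0,1)$, let $V_x$ be a negative binomial random variable with

$$
\mathbb P[V_x=v]=(1-x)^a\,\frac{(a)_v}{v!}\,x^v,\qquad v\ge0 .
$$

The first identity below is the series of [5, Lemma 3.2], written as an expectation.

**Lemma 3.2.** *Let $\alpha\in(0,1)$ and $\theta>-\alpha$. For all $x,y\in(0,1)$ and $m\ge0$,*

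$$
\mathbb E[(b+\alpha V_x)_m]=(b)_m\,\mathbb E\big[(1-x)^{-K_m^{(n)}}\big],\qquad\qquad \mathbb E[(a+V_y)_m]=(a)_m\,(1-y)^{-m}.
$$

*Proof.* Expand $(1-x)^{-Z_m}$ by the binomial series, whose terms are positive, and apply (2.4):

$$
\mathbb E\big[(1-x)^{-K_m^{(n)}}\big]=(1-x)^a\sum_{v\ge0}\frac{x^v}{v!}\,\mathbb E[(Z_m)_v]=\sum_{v\ge0}\mathbb P[V_x=v]\,\frac{(b+\alpha v)_m}{(b)_m}.
$$

For the second identity, $(a)_v(a+v)_m=(a)_m(a+m)_v$ gives

$$
\mathbb E[(a+V_y)_m]=(a)_m(1-y)^a\sum_{v\ge0}\frac{(a+m)_v}{v!}\,y^v=(a)_m(1-y)^{-m}.\qquad\square
$$

Both left sides in Lemma 3.2 are means of the increasing function $t\mapsto(t)_m$, and the two laws involved do not depend on $m$. It is therefore enough to choose $y$ so that their tails match.

**Lemma 3.3.** *Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $x\in(0,1)$. There is a finite constant $C=C(\alpha,\theta,n,j,x)$ such that, for all $m\ge1$,*

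$$
C^{-1}\,\frac{(a)_m}{(b)_m}\,(1-x^{1/\alpha})^{-m}\ \le\ \mathbb E\big[(1-x)^{-K_m^{(n)}}\big]\ \le\ C\,\frac{(a)_m}{(b)_m}\,(1-x^{1/\alpha})^{-m}.
$$

*Proof.* The ratio $\mathbb P[V_x=v+1]/\mathbb P[V_x=v]$ tends to $x<1$. Comparison with a geometric series and (2.3) then give $\mathbb P[V_x\ge v]\asymp\mathbb P[V_x=v]\asymp v^{a-1}x^v$. Thus $\mathbb P[V_x>t]\asymp t^{a-1}x^t$ for real $t\to\infty$. Taking $y=x^{1/\alpha}$, we obtain

$$
\mathbb P[b+\alpha V_x>t]\ \asymp\ t^{a-1}y^t\ \asymp\ \mathbb P[a+V_y>t].
$$

On any bounded interval both tails lie between a positive constant and $1$. Hence, for some $C$,

$$
C^{-1}\,\mathbb P[a+V_y>t]\le\mathbb P[b+\alpha V_x>t]\le C\,\mathbb P[a+V_y>t]\qquad\text{for all }t\ge0. \tag{3.1}
$$

Multiply (3.1) by $\frac{d}{dt}(t)_m\ge0$ and integrate over $(0,\infty)$. Since $(0)_m=0$, the result is

$$
C^{-1}\,\mathbb E[(a+V_y)_m]\le\mathbb E[(b+\alpha V_x)_m]\le C\,\mathbb E[(a+V_y)_m].
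$$

By Lemma 3.2, this is the claim. □

We can now prove the theorem of Favaro and Feng.

**Theorem 3.4.** *Fix $n\ge1$ and condition on $K_n=j$, $\mathbf N_n=\mathbf n$.*

*i) For $\alpha\in(0,1)$ and $\theta>-\alpha$, the sequence $T_m^{(n)}/m$ satisfies a large deviation principle with speed $m$ and good rate function $I^\alpha$ in (1.3).*

*ii) For $\alpha=0$ and $\theta>0$, the sequence $T_m^{(n)}/\log m$ satisfies a large deviation principle with speed $\log m$ and good rate function $I_\theta$ in (1.4).*

*Proof.* Put $L_m(\lambda)=\log\mathbb E[e^{\lambda K_m^{(n)}}]$. By (2.1), this differs from $\log\mathbb E[e^{\lambda T_m^{(n)}}]$ by at most $|\lambda|j$. So it suffices to check the hypotheses of the Gärtner-Ellis theorem for $L_m$.

i) For $\lambda>0$, Lemma 3.3 with $x=1-e^{-\lambda}$, together with (2.3), gives $L_m(\lambda)=m\Lambda_\alpha(\lambda)+O(\log m)$. For $\lambda\le0$, equations (2.2) and (2.3) give

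$$
1\ \ge\ \mathbb E[e^{\lambda K_m^{(n)}}]\ \ge\ \mathbb P[K_m^{(n)}=0]=\frac{(b-\alpha a)_m}{(b)_m}\asymp m^{-\alpha a}.
$$

Therefore $L_m(\lambda)/m\to\Lambda_\alpha(\lambda)$ for every real $\lambda$. The function $\Lambda_\alpha$ is finite, and it is smooth away from $0$. It is also differentiable at $0$, because $\Lambda_\alpha(\lambda)\sim\lambda^{1/\alpha}=o(\lambda)$ as $\lambda\downarrow0$.

ii) By independence of the increments, for every real $\lambda$,

$$
L_m(\lambda)=\sum_{i=0}^{m-1}\log\Big(1+\frac{\theta(e^\lambda-1)}{b+i}\Big)=\theta(e^\lambda-1)\log m+O(1).
$$

The function $\theta(e^\lambda-1)$ is finite and differentiable, and its Legendre transform is $I_\theta$. □

The unconditional theorem of [8] was not used, and the proof recovers it: take $n=j=1$, so that $K_{m+1}=1+K_m^{(1)}$.

## 4 Discussion

In Bayesian nonparametric terms, Theorem 3.4 describes the posterior tail of the number of species in a future sample. The rate function does not depend on the observed data, but Lemma 3.3 shows where the data enter. For $\alpha\in(0,1)$, $\theta>-\alpha$, a fixed initial sample and fixed $\lambda>0$, that lemma combines with (2.1) and (2.3) to give

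$$
\mathbb E\big[e^{\lambda T_m^{(n)}}\big]\asymp m^{\,\theta(1-\alpha)/\alpha-(n-j)}\,e^{m\Lambda_\alpha(\lambda)}\qquad(m\to\infty). \tag{4.1}
$$

Each of the $n-j$ repeated observations in the initial sample thus lowers the power of $m$ by one.

Under the same assumptions, (4.1) gives a posterior tail bound. The derivative of the convex function $\Lambda_\alpha$ increases continuously from $0$ to $1$ on $[0,\infty)$. So for $u\in(0,1)$ the supremum in (1.3) is attained at some $\lambda>0$, and Markov's inequality at this $\lambda$ yields

$$
\mathbb P\big[T_m^{(n)}\ge um\big]\le C'\,m^{\,\theta(1-\alpha)/\alpha-(n-j)}\,e^{-mI^\alpha(u)},\qquad m\ge1,
$$

where $C'$ depends on $\alpha,\theta,n,j$ and $u$. For the unconditional count, a bound of this type with explicit constants is proved in [2], and exact tail asymptotics are given in [12].

The constant in (3.1) depends on $x$ and on the initial sample, and we have not tracked this dependence. Our results therefore do not cover the regime raised in [5] in which $n$ grows with $m$. The identities of Lemma 3.2 are exact for all $n$ and $m$, and may be a useful starting point there.

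## References

[1] Bercu, B. and Favaro, S. (2024). A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens-Pitman model. *Stochastic Process. Appl.*, **178**, 104493.

[2] Bercu, B. and Favaro, S. (2025). A new look on large deviations and concentration inequalities for the Ewens-Pitman model. arXiv:2503.06783.

[3] Dembo, A. and Zeitouni, O. (1998). *Large deviations techniques and applications*. Springer, New York.

[4] Ewens, W.J. (1972). The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.*, **3**, 87–112.

[5] Favaro, S. and Feng, S. (2014). Asymptotics for the number of blocks in a conditional Ewens-Pitman sampling model. *Electron. J. Probab.*, **19**, no. 21, 1–15.

[6] Favaro, S., Feng, S. and Gao, F. (2018). Moderate deviations for Ewens-Pitman sampling models. *Sankhya A*, **80**, 330–341. Theorem numbers refer to arXiv:1610.03328.

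[7] Favaro, S., Lijoi, A., Mena, R.H. and Prünster, I. (2009). Bayesian nonparametric inference for species variety with a two parameter Poisson-Dirichlet process prior. *J. Roy. Statist. Soc. Ser. B*, **71**, 993–1008.

[8] Feng, S. and Hoppe, F.M. (1998). Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. *Ann. Appl. Probab.*, **8**, 975–994.

[9] Korwar, R.M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.*, **1**, 705–711.

[10] Kuba, M. and Panholzer, A. (2014). On moment sequences and mixed Poisson distributions. arXiv:1403.2712.

[11] Lijoi, A., Prünster, I. and Walker, S.G. (2008). Bayesian nonparametric estimators derived from conditional Gibbs structures. *Ann. Appl. Probab.*, **18**, 1519–1547.

[12] Peng, Z. and Zhou, Y. (2025). Precise deviations for the Ewens-Pitman model. arXiv:2512.12323.

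[13] Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields*, **102**, 145–158.

[14] Pitman, J. (2006). *Combinatorial stochastic processes*. Lecture Notes in Mathematics 1875, Springer.
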